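# On the Accuracy Gains of Data Splitting in High-Dimensional M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a dataset among $m$ machines and averaging their estimates is usually seen as buying speed with accuracy. We ask whether the average can instead be *more* accurate than the centralized solution. We study unregularized convex M-estimation in a linear model with $p$ parameters and $n$ observations per machine, where $p/n\to\kappa\in(0,1)$. Here all estimators are unbiased and their errors do not depend on the true parameter. First, among smooth strongly convex losses and Lipschitz losses, least squares is the *only* one for which splitting never helps. Second, splitting can help even for correctly specified maximum likelihood: for some log-concave noise densities, the average of two half-sample estimates has at most $8/9$ of the mean squared error of the full-sample estimate. Third, we find in closed form the *exact worst-case error* of averaging, over all symmetric convex losses and all noise distributions of a given variance. It diverges as $\kappa\to0$ and is smallest at about $1.5$ observations per parameter per machine. With this split, the limiting error is always below $8.75$ times that of centralized least squares.

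## 1 Introduction

A simple way to fit a model to a very large dataset is to divide its $N$ observations among $m$ machines, let each machine minimize the empirical risk of its own $n=N/m$ observations, and average the results. The computational appeal of this scheme is clear. Its statistical analysis has mostly been concerned with how much accuracy it gives up.

Our interest is in the opposite possibility, and we ask three questions: (i) for which losses can splitting improve accuracy? (ii) can it do so when the loss is the true negative log likelihood? and (iii) if the loss may be poorly matched to the noise, how many machines give the best guarantee?

For fixed $p$, Zhang, Duchi and Wainwright (2013) showed that averaging attains the centralized rate, and Rosenblatt and Nadler (2016) proved that the two estimators are first-order equivalent. The latter also studied the regime $p/n\to\kappa$, using the theory of El Karoui et al. (2013) and Donoho and Montanari (2016). They expanded the ratio of the two errors for small $\kappa$, found a positive slope in all their examples, and concluded that in this regime splitting is always harmful. Dobriban and Sheng (2021) computed the exact loss for least squares.

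Gains from splitting are known in other settings. These include ridge regression at particular parameter values (Rosenblatt and Nadler, 2016, Remark 3 of the arXiv version), estimators with cube-root rates (Shi, Lu and Song, 2018; Banerjee, Durot and Sen, 2019), and interpolation with $p>n$ (Mücke et al., 2022). Closest to our work, Bellec and Koriyama (2024) derived the limiting risk of robust M-estimators averaged over many overlapping subsamples. They observed numerically that this sometimes beats the full-sample fit, and left the generality of the phenomenon open. By Jensen's inequality, averaging over all subsamples of size $n$ is at least as accurate as averaging over a single partition, so a gain from splitting is the stronger statement.

In Section 3 we answer questions (i) and (ii). Every non-quadratic loss in the classes we consider benefits from splitting under some noise, and so can maximum likelihood. In Section 4 we derive a sharp bound on the error that depends on neither the loss nor the shape of the noise. To the best of our knowledge it is the first bound of this kind. In Section 5 we use it to answer question (iii), and Section 6 contains a discussion. Proofs are deferred to the appendices.

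## 2 Problem Setup

Let $\mathcal F$ be the class of $C^\infty$ functions $f:\mathbb R\to\mathbb R$ with $0<\inf f''\le\sup f''<\infty$. Unless stated otherwise, we assume the following.

**Assumption Set 1.**

- A1. The observations are i.i.d. copies of $(X,Y)$, where $Y=X'\theta^*+\epsilon$ and $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible.
- A2. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.
- A3. The loss is $f(Y-X'\theta)$, with $f\in\mathcal F$.

We write $\hat\theta_n$ for a machine-wise estimate, $\bar\theta$ for the average of the $m$ estimates, and $\hat\theta_N$ for the centralized solution. The loss and the noise distribution are held fixed as $n,p\to\infty$.

Let $G\sim\mathcal N(0,1)$ be independent of $\epsilon$, with density $\phi$ and distribution function $\Phi$. For a convex $f$ and $c>0$, define
$$P_c(z)=\operatorname*{argmin}_x\Big\{f(x)+\frac{(x-z)^2}{2c}\Big\},\qquad \Psi_c(z)=z-P_c(z).$$
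Both maps are nondecreasing and 1-Lipschitz. For $s>0$, put
$$A(s,c)=\mathbb E\,\Psi_c'(\epsilon+sG)=\frac{\mathbb E[G\,\Psi_c(\epsilon+sG)]}{s},\qquad B(s,c)=\frac{\mathbb E\,\Psi_c(\epsilon+sG)^2}{s^2}.$$

We use the following result of Donoho and Montanari (2016, Theorem 4.1 and Corollary 4.2 of the arXiv version). Under Assumption Set 1, the system
$$A(r,c)=B(r,c)=\kappa \tag{1}$$
has a positive solution, with a unique $r=r(\kappa)$. If $\Sigma=I$ and $p/n\to\kappa\in(0,1)$, then $\|\hat\theta_n-\theta^*\|\to r(\kappa)$ in probability.

Let $V(\kappa)=r^2(\kappa)/\kappa$. The next statement is essentially due to Rosenblatt and Nadler.

**Proposition 1.** *If $p/n\to\kappa\in(0,1)$, then for any sequence of values of $m$,*
$$\frac{N}{\operatorname{Tr}\Sigma^{-1}}\,\mathbb E\|\bar\theta-\theta^*\|^2\to V(\kappa).$$
*In particular, for fixed $m$,*
$$\frac{\mathbb E\|\bar\theta-\theta^*\|^2}{\mathbb E\|\hat\theta_N-\theta^*\|^2}\to\mathcal R_m(\kappa):=\frac{V(\kappa)}{V(\kappa/m)}=\frac{r^2(\kappa)}{m\,r^2(\kappa/m)}.$$

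Thus splitting helps when $\mathcal R_m(\kappa)<1$, and it then helps at every $\theta^*$. For least squares, $V(\kappa)=\sigma^2/(1-\kappa)$. Every quadratic loss has $\mathcal R_m(\kappa)=(1-\kappa/m)/(1-\kappa)>1$.

**Remark 1 (Lipschitz losses).** We call $f$ a *Lipschitz loss* if it is convex, Lipschitz and uniquely minimized at $0$. Examples are the absolute, Huber and pseudo-Huber losses. If such an $f$ is almost surely differentiable at $\epsilon$, then Eq. (1) has a unique positive solution, and the above convergence in probability holds (Thrampoulidis, Abbasi and Hassibi, 2018; Bellec and Koriyama, 2023, Theorem 2.1). For $\Sigma=I$ the machine-wise errors are independent and spherically symmetric, hence asymptotically orthogonal. So $\mathcal R_m(\kappa)$ is then the limit in probability of the ratio of squared errors.

## 3 When Splitting Helps

### 3.1 General Losses

**Theorem 1.** *Fix $m\ge2$.*

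*(a) Let $f\in\mathcal F$ be non-quadratic. There is a $\gamma<1$ such that for every sufficiently small $\kappa$, some noise distribution with at most three atoms gives $\mathcal R_m(\kappa)\le\gamma$.*

*(b) Let $f$ be a Lipschitz loss and let $\delta>0$. For every sufficiently small $\kappa$, some symmetric two-point noise distribution gives $\mathcal R_m(\kappa)\le(1+\delta)/m$.*

**Corollary 1 (Characterization of Least Squares).** *Within these two classes, $\mathcal R_m(\kappa)\ge1$ for all $\kappa$ and all noise distributions if and only if $f$ is quadratic.*

The gain in Theorem 1 does not vanish as $\kappa\to0$. This is consistent with the fixed-$p$ theory, because the noise distribution depends on $\kappa$. Smaller gains also occur for familiar distributions.

**Example 1.** Let $f(x)=|x|$ and let $\epsilon$ be uniform on $[-1,1]$. Then $\Psi_c$ clips its argument at $\pm c$. For $s=O(\sqrt\kappa)$ and $c=O(\kappa)$, the density of $\epsilon+sG$ on $[-c,c]$ is $1/2$, up to an error exponentially small in $1/\kappa$. To the same precision, $A=c$ and $s^2B=c^2-\frac23c^3$. Lemma 1 of Appendix A, with $s^2=\kappa(1-\frac23\kappa\pm\kappa^2)$, gives
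$$\mathcal R_m(\kappa)=1-\tfrac23\,\kappa\,(1-1/m)+O(\kappa^2).$$

### 3.2 Maximum Likelihood

One might attribute these gains to a mismatch between the loss and the noise. The next theorem shows that they persist when the model is correctly specified.

**Theorem 2.** *For every sufficiently small $\kappa$ there is an $f\in\mathcal F$ such that $e^{-f}$ is a probability density with mean zero, and under this noise density*
$$\mathcal R_2(\kappa)\le\frac89 .$$

**Remark 2.** Maximum likelihood is known to be inefficient in high dimensions, in that a different loss does better (Bean et al., 2013; Donoho and Montanari, 2016). In Theorem 2 the loss is unchanged. The estimator is improved by running it separately on each half of the data.

The density we construct is nearly flat on a long interval, with a sharp edge on one side and an exponential shoulder on the other. Intuitively, the full-sample fit is just able to place all its residuals in the flat part, and moves far from $\theta^*$ to do so. A half-sample fit achieves this easily, and the slight curvature of the flat part then selects an accurate estimate.

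## 4 Worst-Case Accuracy

We now ask how large $V(\kappa)$ can be. Define
$$h(\kappa)=\min\{h_0(\kappa),\,h_0(1-\kappa)\},\qquad h_0(\kappa)=t\,\big(2\phi(t)-\kappa t\big),\quad t=\Phi^{-1}(1-\kappa/2).$$

**Theorem 3.** *Let $\kappa\in(0,1)$. Over all even $f\in\mathcal F$ and all noise distributions satisfying A2,*
$$\sup\frac{V(\kappa)}{\sigma^2}=\frac1{\kappa\,h(\kappa)}. \tag{2}$$
*If the noise is restricted to be Gaussian, then*
$$\sup\frac{V(\kappa)}{\sigma^2}=\frac1{h(\kappa)}-\frac1\kappa. \tag{3}$$

**Scope.** The upper bounds use neither smoothness nor strong convexity. They hold for every positive solution of Eq. (1) with an even convex loss, including the absolute and Huber losses.

**Behavior for small $\kappa$.** Lemma 2 of Appendix D, with $a\equiv\kappa$, gives $h(\kappa)\le\kappa(1-\kappa)$. Hence (2) exceeds $\kappa^{-2}$. The usual expansion of the Gaussian tail gives $h_0(\kappa)/\kappa=1-(1+o(1))t^{-2}$, so (3) also diverges as $\kappa\to0$.

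Choosing a loss and a noise distribution that nearly attain (2) at $\kappa/m$, and applying the upper bound at $\kappa$, yields the following.

**Corollary 2 (Size of the Gain).** *For all $\kappa$ and $m$, over the class in Eq. (2),*
$$\inf\mathcal R_m(\kappa)\le\frac{h(\kappa/m)}{m\,h(\kappa)}\le\frac{\kappa}{h(\kappa)}\,\frac1{m^2}.$$

At five observations per parameter the right-hand side is below $1.65/m^2$. Since this is less than $1/m$, even a single machine can beat the centralized solution.

## 5 Practical Considerations

For given $N$ and $p$, choosing $m$ amounts to choosing $\kappa=mp/N$. Table 1 evaluates Eqs. (2) and (3). Numerically, the former is minimized near $\kappa=0.65$ and the latter near $\kappa=0.37$.

| $n/p$ | 100 | 10 | 5 | 3 | 2 | 1.5 | 1.25 |
|---|---|---|---|---|---|---|---|
| Arbitrary noise | $1.23\cdot10^4$ | 145 | 41.2 | 17.5 | 9.94 | **8.75** | 10.3 |
| Gaussian noise | 22.8 | 4.55 | 3.24 | **2.83** | 2.97 | 4.33 | 6.99 |

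*Table 1: The largest value of $V(\kappa)/\sigma^2$ over even losses.*

The mean squared error of centralized least squares is at least $\sigma^2\operatorname{Tr}\Sigma^{-1}/N$. Since $h(2/3)=0.17145\ldots$, Proposition 1 and Theorem 3 give the following guarantee.

**Corollary 3 (Number of Machines).** *Suppose $n/p\to3/2$, with any number of machines. For every even $f\in\mathcal F$ and every noise satisfying A2, the mean squared error of $\bar\theta$ is asymptotically at most $8.75$ times that of centralized least squares.*

Centralized M-estimation has no such guarantee, since its worst case grows like $(N/p)^2$. Thus, when data are abundant, the worst-case optimal number of machines is proportional to $N/p$, even if run-time is of no concern. This protection has a price when the loss is well chosen. For least squares, $V(2/3)=3\sigma^2$.

## 6 Discussion

**Insights.** By Eq. (1), $V=\mathbb E\Psi_c^2/(\mathbb E\Psi_c')^2$. As Donoho and Montanari observed, this is the classical asymptotic variance of a smoothed loss under a smoothed noise. The number of machines controls the smoothing. The extra noise increases the variance, but it also removes bad interactions between the loss and the noise. For least squares only the first effect is present, so it is an unrepresentative guide to the cost of parallelization.

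**Future Research.** The constant $8/9$ is not optimized. We do not know the largest possible gain for maximum likelihood, or whether there is one under symmetric noise. It would also be of interest to extend Theorem 3 to asymmetric losses and to generalized linear models.

## Appendix A: Preliminaries

### A.1 Proof of Proposition 1

Let $\mathbf X$ and $\boldsymbol\epsilon$ be the design matrix and noise vector of one machine, and let $u=\hat\theta_n-\theta^*$. Suppose first that $\Sigma=I$, and put $\mu=\inf f''$. The equation $\mathbf X'f'(\boldsymbol\epsilon-\mathbf Xu)=0$ implies $\mu\|\mathbf Xu\|^2\le\langle f'(\boldsymbol\epsilon),\mathbf Xu\rangle$. Hence
$$\|u\|^2\le\frac1{\mu^2}\cdot\frac{\|f'(\boldsymbol\epsilon)\|^2}{n}\cdot\frac{n}{\lambda_{\min}(\mathbf X'\mathbf X)}.$$
The two random factors are independent. The first is an average of i.i.d. integrable variables. The second is bounded in $L^2$ for large $n$, by standard bounds on the smallest Wishart eigenvalue. So $\|u\|^2$ is uniformly integrable, and $\mathbb E\|u\|^2\to r^2(\kappa)$.

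Since $u$ is spherically symmetric, it has mean zero, and averaging divides the mean squared error by exactly $m$. For general $\Sigma$ the error is distributed as $\Sigma^{-1/2}u$, which multiplies the mean squared error by $\operatorname{Tr}\Sigma^{-1}/p$. $\square$

### A.2 Locating the Solution of Eq. (1)

The sign of $\Psi_c(z)$ does not depend on $c$. Moreover, $|\Psi_c(z)|$ is nondecreasing in $c$ and $|\Psi_c(z)|/c$ is nonincreasing. Thus
$$|\Psi_c-\Psi_{c'}|\le|c/c'-1|\,|\Psi_{c'}|, \tag{A.1}$$
and $A,B$ are continuous in $c$. The following lemma is a form of the convexity of the scalar potential of Thrampoulidis et al. (2018). We give a direct proof.

**Lemma 1.** *Let $f$ be convex and let $(r,c_0)$ solve Eq. (1). Let $s>0$ and $0<c_1\le c_2$ satisfy $B(s,c_1)\le\kappa\le B(s,c_2)$. If $A(s,\cdot)>\kappa$ on $[c_1,c_2]$, then $r\le s$. If $A(s,\cdot)<\kappa$ on $[c_1,c_2]$, then $r\ge s$.*

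*Proof.* Choose $c\in[c_1,c_2]$ with $B(s,c)=\kappa$. Put $\xi=\Psi_c(\epsilon+sG)/s$ and $\xi_0=\Psi_{c_0}(\epsilon+rG)/r$. Then
$$\mathbb E\xi^2=\mathbb E\xi_0^2=\mathbb EG\xi_0=\kappa,\qquad \mathbb EG\xi=A(s,c),\qquad \mathbb E\xi\xi_0\le\kappa.$$
Let $b=s/c$ and $b_0=r/c_0$. The numbers $b\xi$ and $b_0\xi_0$ are subgradients of $f$ at $x=\epsilon+s(G-\xi)$ and $x_0=\epsilon+r(G-\xi_0)$, respectively. By convexity,
$$0\le\mathbb E(b\xi-b_0\xi_0)(x-x_0)=b(s-r)\big(A(s,c)-\kappa\big)-(br+b_0s)\big(\kappa-\mathbb E\xi\xi_0\big).$$
Hence $(s-r)(A(s,c)-\kappa)\ge0$. $\square$

**Stability.** We apply Lemma 1 along sequences of losses and noise distributions, using two facts.

First, $P_c$ inverts the increasing map $x\mapsto x+c\,\partial f(x)$. So it converges pointwise whenever $f'$ converges almost everywhere. Limits $\pm\infty$ are allowed, and correspond to a loss that is infinite outside an interval.

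Second, if $A(s,c)$ and $B(s,c)$ converge for each $c$, then by (A.1) they converge uniformly on $[c_1,c_2]$. Hence, if the inequalities assumed in Lemma 1 hold strictly in the limit, they hold eventually along the sequence.

## Appendix B: Proof of Theorem 1

### B.1 Part (a)

Fix $x\in\mathbb R$ and $b>0$, and let $D(s)=\mathbb Ef''(x+sG)$. The function $sD(s)=\mathbb E[Gf'(x+sG)]$ has derivative between $\inf f''$ and $\sup f''$. It is thus an increasing bijection of $[0,\infty)$. Denote its inverse by $s(\cdot)$.

Put $q=\sqrt\kappa$ and $y=-(1-q)x/q$. Let $\epsilon$ equal $x$ with probability $1-q$, and $y\pm t$ with probability $q/2$ each. Then $\mathbb E\epsilon=0$. The quantity $\kappa\,\mathbb Ef'(\epsilon)^2$ is $O(\sqrt\kappa)$ at $t=0$ and diverges as $t\to\infty$. For small $\kappa$ we may therefore choose $t>0$ so that it equals $b^2$.

For $j\in\{1,m\}$, let $(r,c)$ solve Eq. (1) at level $\kappa/j$, and let $Z=\epsilon+rG$. Since
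$$\Psi_c'=\frac{cf''(P_c)}{1+cf''(P_c)},$$
the equation $A=\kappa/j$ forces $c=O(\kappa)$. The mean value theorem then gives $\Psi_c(z)=cf'(P_c(z))=cf'(z)(1+O(\kappa))$, uniformly in $z$. So Eq. (1) reads
$$\kappa/j=c\,(1+O(\kappa))\,\mathbb Ef''(P_c(Z)),\qquad r\sqrt{\kappa/j}=c\,(1+O(\kappa))\,\|f'(Z)\|_{L^2}.$$
Dividing, and using $\|f'(Z)\|_{L^2}=b/\sqrt\kappa+O(r)$, we obtain
$$r\,\mathbb Ef''(P_c(Z))=b/\sqrt j+O(\kappa)+O(r\sqrt\kappa).$$
Hence $r$ stays bounded as $\kappa\to0$. If $r\to r_0$ along a subsequence, then $P_c(Z)\to x+r_0G$ in probability, so $r_0D(r_0)=b/\sqrt j$. Thus $r\to s(b/\sqrt j)$, and
$$\mathcal R_m(\kappa)\to\left(\frac{D(s(b/\sqrt m))}{D(s(b))}\right)^2 .$$

It remains to find $x$ and $b$ for which this limit is below one. Suppose there are none. Iterating gives $D(s(b))\le D(s(b\,m^{-k/2}))$ for all $k$. Letting $k\to\infty$,
$$\mathbb Ef''(x+sG)\le f''(x)\qquad\text{for all } x \text{ and } s.$$
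Letting $s\to0$ shows that $f''''\le0$. So $f''$ is concave and bounded on $\mathbb R$, hence constant. This contradicts the assumption that $f$ is not quadratic. $\square$

### B.2 Part (b)

Let $\epsilon=\pm t$ with equal probabilities, where $f$ is differentiable at $\pm t$. Rescaling does not change $\mathcal R_m$, so we may instead use the noise $\pm1$ and the loss $f(tx)/t$. Let $\ell_+$ and $-\ell_-$ be the slopes of $f$ at $+\infty$ and $-\infty$, so that $\ell_\pm>0$. As $t\to\infty$, $\Psi_c$ converges to the projection onto $[-c\ell_-,c\ell_+]$. The functions $A$ and $B$ converge by dominated convergence.

Consider this limiting $\Psi_c$. Fix $\nu>0$, and put $s^{-2}=\nu\log(1/\kappa)$ and $c=ws\sqrt\kappa$. As $\kappa\to0$ we have $s\to0$ and $c/s^2\to0$. Hence, uniformly for $w$ in compact subsets of $(0,\infty)$,
$$B(s,c)=(1+o(1))\,\kappa w^2\,\frac{\ell_+^2+\ell_-^2}{2},$$
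$$A(s,c)=(1+o(1))\,w\sqrt\kappa\,(\ell_++\ell_-)\,\phi(1/s)\asymp\kappa^{(1+\nu)/2}.$$
So for small $\kappa$, $B$ crosses $\kappa$ within a fixed interval of values of $w$. On that interval, $A>\kappa$ if $\nu<1$ and $A<\kappa$ if $\nu>1$.

Apply Lemma 1 and stability, with $\nu$ slightly below and slightly above $1$. It follows that $r^2(\kappa)\log(1/\kappa)$ is arbitrarily close to $1$, once $\kappa$ is small and then $t$ is large. The same holds at $\kappa/m$. Since $\log(m/\kappa)/\log(1/\kappa)\to1$, the claim follows. $\square$

## Appendix C: Proof of Theorem 2

We first study a limiting pair of loss and noise, and then approximate it by correctly specified pairs.

### C.1 The Limiting Model

Let $T$ be a standard exponential variable, independent of $G$. Let $\epsilon$ have the density
$$q_L(w)=\frac{\mathbb P(-L\le w\le T)}{L+1},$$
which is flat on $[-L,0]$ and proportional to $e^{-w}$ for $w>0$. Set
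$$s_1=2.04,\qquad s_2=2.72,\qquad \alpha=1.6\,s_2,\qquad \beta=1.2\,s_2.$$
For $L>\alpha+\beta$, take the loss that equals
$$g(x)=\tfrac12(x+\beta)_+^2+\tfrac12(\alpha-L-x)_+^2$$
on $[-L,0]$ and is $+\infty$ elsewhere. Its proximal map is that of $g$, followed by projection onto $[-L,0]$. Hence
$$\Psi_c(z)=\chi_\beta(z)-\chi_\alpha(-L-z),\qquad \chi_\beta(z)=\max\Big\{0,\ \frac{c}{1+c}(z+\beta),\ z\Big\}.$$
The two terms of $\Psi_c$ have disjoint supports.

Integrating against $q_L$, the first term contributes $\mathbb E\chi_\beta(T+sG)-\mathbb E\chi_\beta(-L+sG)$ to $(L+1)A$. The second contributes $\mathbb E\chi_\alpha(sG)-\mathbb E\chi_\alpha(-L-T+sG)$. The same computation applies to $s^2(L+1)B$, with $\chi$ replaced by the primitive of $\chi^2$. Since $\chi_\beta(z)\le(z+\beta)_+$, as $L\to\infty$ we obtain, uniformly in $c$,
$$(L+1)A\to\mathsf A(s,c):=\mathbb E\chi_\alpha(sG)+\mathbb E\chi_\beta(T+sG),$$
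$$(L+1)B\to\mathsf B(s,c):=\frac1{s^2}\,\mathbb E\Big[\int_{-\infty}^{sG}\chi_\alpha^2+\int_{-\infty}^{T+sG}\chi_\beta^2\Big].$$
Both limits are continuous and strictly increasing in $c\in[0,\infty)$.

### C.2 Evaluating the Limits

Let $M_k(t)=\mathbb E(G-t)_+^k$ and $N_k(t)=\mathbb E(T/s+G-t)_+^k$, where $k=0$ denotes the tail probability. Integration by parts gives
$$M_0=1-\Phi(t),\qquad M_1=\phi(t)-tM_0,\qquad M_{k+1}=kM_{k-1}-tM_k,$$
$$N_0=M_0+e^{s^2/2-st}\,\Phi(t-s),\qquad N_k=M_k+\frac ks\,N_{k-1}.$$
These recursions yield the following values.

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $M_k(0)$ | 0.39894 | 0.50000 | 0.79788 |
| $N_k(0)$, $s=s_1$ | 0.72523 | 1.21101 | 2.57878 |
| $M_k(1.6)$ | 0.02324 | 0.01761 | 0.01830 |
| $M_k(-1.6)$ | 1.62324 | 3.54239 | 8.91430 |
| $N_k(1.2)$, $s=s_2$ | 0.13491 | 0.14695 | 0.21698 |
| $N_k(-1.2)$, $s=s_2$ | 1.59865 | 3.56773 | 9.31791 |

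At $c=0$ we have $\chi_\alpha(z)=\chi_\beta(z)=z_+$. Hence, to within $10^{-4}$,
$$\mathsf A(s_1,0)=s_1\big(M_1(0)+N_1(0)\big)=2.2933,\qquad \mathsf B(s_1,0)=\tfrac{s_1}3\big(M_3(0)+N_3(0)\big)=2.2961.$$

At $c=1$ we have $\chi_{as}(sx)/s=\frac12[(x+a)_++(x-a)_+]$, whose square is $\frac14(x+a)_+^2+\frac34(x-a)_+^2+a(x-a)_+$. So each edge contributes
$$\tfrac s2\big[F_1(-a)+F_1(a)\big]\ \text{ to }\mathsf A,\qquad s\big[\tfrac1{12}F_3(-a)+\tfrac14F_3(a)+\tfrac a2F_2(a)\big]\ \text{ to }\mathsf B,$$
where $(F,a)$ is $(M,1.6)$ or $(N,1.2)$. To within $10^{-4}$,
$$\mathsf A(s_2,1)=4.5969,\qquad \mathsf B(s_2,1)=4.5708.$$
Finally, $\lim_{c\to\infty}\mathsf B(s_2,c)\ge\frac{s_2}3M_3(-1.6)>8$.

Choose $\bar c>0$ so small that $\mathsf A(s_1,\bar c)<2.296$ and $\mathsf B(s_1,\bar c)<2.297$. Put $k_0=\mathsf B(s_1,\bar c/2)\in(2.296,\,2.297)$. Then:

- On $[\bar c/4,\bar c]$, the function $\mathsf B(s_1,\cdot)$ strictly crosses $k_0$, while $\mathsf A(s_1,\cdot)<k_0$.
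- On $[1,C]$ with $C$ large, $\mathsf B(s_2,\cdot)$ strictly crosses $2k_0$, while $\mathsf A(s_2,\cdot)>2k_0$.

Given a sufficiently small $\kappa$, set $L+1=2k_0/\kappa$. The inequalities assumed in Lemma 1 then hold strictly in the limiting model, with $s_1$ at level $\kappa/2$ and with $s_2$ at level $\kappa$.

### C.3 Correctly Specified Approximations

Fix this $L$. For $\eta\in(0,1)$, let $\omega_\eta$ be a smooth even probability density supported on $[-\eta,\eta]$. Define
$$f_\eta=\omega_\eta*\big[x_++\eta^{-1}(-L-x)_++\eta\,g(x)\big]+\eta^2x^2+C_\eta,$$
where $C_\eta$ makes $e^{-f_\eta}$ a probability density. Clearly $f_\eta\in\mathcal F$. As $\eta\to0$, both the noise and the loss approach those of the limiting model.

*The noise.* The function $e^{C_\eta-f_\eta}$ converges to $(L+1)q_L$ almost everywhere. By Jensen's inequality it is at most $e^{-\operatorname{dist}(x,[-L,0])}$. Hence $e^{-f_\eta}\to q_L$, with an exponentially decaying envelope.

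*The loss.* The losses $f_\eta$ and $f_\eta/\eta$ define the same estimator. The derivative of the latter tends to $g'$ on $(-L,0)$, to $+\infty$ on $(0,\infty)$, and to $-\infty$ on $(-\infty,-L)$. So its maps $\Psi_c$ converge pointwise to those of Section C.1. Being 1-Lipschitz, they have a common linear envelope.

By dominated convergence, $A$ and $B$ converge to their values in the limiting model. By stability and Lemma 1, for small $\eta$ we have $r(\kappa/2)\ge s_1$ and $r(\kappa)\le s_2$. Therefore
$$\mathcal R_2(\kappa)\le\frac{s_2^2}{2s_1^2}=\frac89 .$$
Translating the loss and the noise together leaves the estimation error unchanged, so we may take the mean to be zero. $\square$

## Appendix D: Proof of Theorem 3

### D.1 A Gaussian Extremal Problem

On $[0,\infty)$ let $J=2\phi$, $Q(x)=\int_x^\infty J$, and $R=Q/J$. The Mills ratio $R(t)=\int_0^\infty e^{-ty-y^2/2}\,dy$ is strictly log-convex and satisfies $R'=tR-1$. The inequality $RR''>R'^2$ thus reads $R^2+tR>1$. This gives the bound of Birnbaum (1942),
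$$\frac1{R(t)}-t<\frac2{t+\sqrt{t^2+4}}. \tag{D.1}$$

For a measurable $a:[0,\infty)\to[0,1]$, let $\psi_a(x)=\int_0^xa$ and
$$K(a)=\int aJ=\int x\psi_aJ,\qquad S(a)=\int\psi_a^2J,\qquad H(a)=K(a)-S(a)=\int\psi_a\,\psi_{1-a}\,J.$$

**Lemma 2.** *If $K(a)=\kappa\in(0,1)$, then $H(a)\ge h(\kappa)$. Equality holds for a $\{0,1\}$-valued function with a single jump.*

The proof moves the jumps of $a$ and examines the second variation. A similar method was used by Heilman (2015) for the noise stability of symmetric sets.

*Proof.* Both $1_{(t,\infty)}$ and $1_{[0,t]}$ have $H=t(J(t)-tQ(t))$. So $h(\kappa)$ is the minimum over single-jump functions with $K=\kappa$.

For any $a$, the function $\psi_a$ is a pointwise limit of functions $\psi_{a_j}$, where $a_j$ is $\{0,1\}$-valued with finitely many jumps. To see this, match the integral of $a$ on each cell of a fine grid of $[0,j]$. Then $K$ and $H$ converge by dominated convergence, and $h$ is continuous. So it suffices to treat $\{0,1\}$-valued functions with at most $k$ jumps, for each $k$.

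With jump locations allowed in $[0,\infty]$, this class is compact. Let $a$ minimize $H$ in it, subject to $K=\kappa$, and let $0<t_1<\dots<t_l<\infty$ be its actual jumps. We show that $l=1$. Since $H(1-a)=H(a)$, after possibly replacing $\kappa$ by $1-\kappa$ we may assume that $a=0$ near the origin. With $\varsigma_i=(-1)^{i+1}$,
$$\psi(x):=\psi_a(x)=\sum_i\varsigma_i(x-t_i)_+,\qquad K=\sum_i\varsigma_iQ(t_i).$$

The point $(t_1,\dots,t_l)$ maximizes $S$ subject to $K=\kappa$, and $\nabla K\ne0$. Let $\lambda$ be the multiplier in the Lagrangian $S/2-\lambda K$. Put
$$U(x)=\int_x^\infty\psi J>0,\qquad F(x)=xU(x)-\psi(x)J(x).$$
Then $F'=U-aJ$ and $F(\infty)=0$. Stationarity gives $U(t_i)=\lambda J(t_i)$. Using this, the Hessian of the Lagrangian is the quadratic form
$$\mathcal Q(v)=\int\Big(\sum_i\varsigma_iv_i1_{x>t_i}\Big)^2J-\sum_i\varsigma_i\,v_i^2\,F(t_i).$$
It must be nonpositive on the tangent hyperplane $\sum_i\varsigma_iJ(t_i)v_i=0$.

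*The case $l\ge3$.* For $i=1,3$ let $v^{(i)}=e_i+e_{i+1}$, with the conventions $e_{l+1}=0$ and $t_{l+1}=\infty$. Since $a=1$ on $(t_i,t_{i+1})$,
$$\mathcal Q(v^{(i)})=\int_{t_i}^{t_{i+1}}(J+F')=\int_{t_i}^{t_{i+1}}U>0.$$
The two vectors involve disjoint indices and disjoint intervals, so they are $\mathcal Q$-orthogonal. Thus $\mathcal Q$ is positive definite on a plane. This plane meets the tangent hyperplane in a nonzero vector, a contradiction.

*The case $l=2$.* Write $s=t_1$, $t=t_2$, $\Delta=t-s$, $u=(s+t)/2$, and $\varrho=J(t)/J(s)=e^{-u\Delta}$. Here $\lambda=\Delta R(t)$, and $v=(\varrho,1)$ is tangent. Substituting,
$$\frac{\mathcal Q(v)}{J(t)}=\varrho R(s)+(1-2\varrho)R(t)-\varrho s\Delta R(t)-\Delta\big(1-tR(t)\big).$$
By convexity, $R(s)\ge R(t)+\Delta(1-tR(t))$. Hence
$$\frac{\mathcal Q(v)}{(1-\varrho)\Delta R(t)J(t)}\ge\frac1\Delta-\frac{s}{e^{u\Delta}-1}-\Big(\frac1{R(t)}-t\Big). \tag{D.2}$$
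Using $e^y-1\ge y+y^2/2$, $s=u-\Delta/2$ and $\Delta\le t$,
$$\frac1\Delta-\frac{s}{e^{u\Delta}-1}\ge\frac{1+u^2}{2u+u^2\Delta}\ge\frac{1+u^2}{2u+u^2t}\ge\frac2{t+\sqrt{t^2+4}}.$$
The last step is the Cauchy–Schwarz inequality $4u+t(u^2-1)\le(1+u^2)\sqrt{4+t^2}$. By (D.1), the right-hand side of (D.2) is positive, again a contradiction. $\square$

### D.2 The Upper Bounds

Let $(r,c)$ solve Eq. (1) for an even convex loss. Write $Z=\epsilon+rG$, $\Psi=\Psi_c$ and $P=P_c$. Both maps are odd. Eq. (1) gives $\mathbb E[rG\,\Psi(Z)]=\kappa r^2=\mathbb E\Psi(Z)^2$, and therefore
$$\mathbb E[\Psi(Z)P(Z)]=\mathbb E[\epsilon\,\Psi(Z)]. \tag{D.3}$$

*Gaussian noise.* By Stein's identity, the right-hand side of (D.3) is $\kappa\sigma^2$. The left-hand side is $(\sigma^2+r^2)H(a)$, where $a(x)=\Psi'(x\sqrt{\sigma^2+r^2})$ satisfies $K(a)=\kappa$. Lemma 2 gives $r^2/\sigma^2\le\kappa/h(\kappa)-1$, which is the upper bound in (3).

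*General noise.* Rescale so that $r=1$. The map $w\mapsto\mathbb E\Psi(w+G)$ is odd and 1-Lipschitz, so the right-hand side of (D.3) is at most $\sigma^2$. It remains to show that the left-hand side is at least $h(\kappa)$.

The functions $\Psi P$ and $\Psi'$ are even, so for this purpose we may assume that $\epsilon$ is symmetric. Let $F_Z(z)=\mathbb E\Phi(z-\epsilon)$ be the distribution function of $Z$. We use the standard fact that $\Phi^{-1}\circ F_Z$ is 1-Lipschitz (cf. Bakry and Ledoux, 1996). Indeed, $\mathcal I=\phi\circ\Phi^{-1}$ is concave, so
$$F_Z'(z)=\mathbb E\,\mathcal I(\Phi(z-\epsilon))\le\mathcal I(F_Z(z)).$$
Thus $\tau=F_Z^{-1}\circ\Phi$ is an odd diffeomorphism with $\tau'\ge1$, and $\tau(G)$ has the law of $Z$.

Put $a=\Psi'\circ\tau$, so that $K(a)=\kappa$. For $x\ge0$,
$$\Psi(\tau(x))=\int_0^xa\,\tau'\ge\psi_a(x),\qquad P(\tau(x))=\int_0^x(1-a)\,\tau'\ge\psi_{1-a}(x).$$
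Hence $\mathbb E[\Psi(Z)P(Z)]\ge H(a)\ge h(\kappa)$. Undoing the scaling gives $r^2\le\sigma^2/h(\kappa)$, which is the upper bound in (2).

### D.3 Sharpness

Let $a$ be smooth and even, with values in a compact subset of $(0,1)$. Then $f'=\psi_a\circ(\mathrm{id}-\psi_a)^{-1}$ defines an even loss $f\in\mathcal F$ with $\Psi_1=\psi_a$.

Let $a_*$ attain equality in Lemma 2. Choose functions $a_j$ of the above kind such that:

- $a_j\to a_*$ almost everywhere on $[0,\infty)$;
- $a_j$ equals a constant $d_j$ for all large $|x|$, and $d_j\to1$;
- $K(a_j)<\kappa$.

To construct them, set $a_*$ to $1$ beyond $j$, truncate its values to $[1/j,1-1/j]$, mollify, and multiply by a suitable constant that tends to $1$. Then $S(a_j)<\kappa$ and $S(a_j)\to\kappa-h(\kappa)$.

*General noise.* Use the loss defined by $a_j$. Let $\epsilon$ be $0$ with probability $1-q$, and $\pm w$ with probability $q/2$ each, where $w$ is large and
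$$q=\frac{\kappa-S(a_j)}{\mathbb E\psi_{a_j}(w+G)^2-S(a_j)}.$$
This choice gives $B(1,1)=\kappa$. As $w\to\infty$,
$$q\to0,\qquad A(1,1)\to K(a_j)<\kappa,\qquad \sigma^2=qw^2\to\frac{\kappa-S(a_j)}{d_j^2}.$$
Lemma 1 gives $r\ge1$ for large $w$. Letting $j\to\infty$ shows that $\sup r^2/\sigma^2\ge1/h(\kappa)$.

*Gaussian noise.* Replace $a_j$ by the convex combination of $a_j$ and $1$ that has $K=\kappa$. These functions still converge to $a_*$. Take $\sigma^2=H(a_j)/\kappa$ and $r^2=S(a_j)/\kappa$. Then $Z\sim\mathcal N(0,1)$, and $(r,1)$ solves Eq. (1). Hence
$$\frac{r^2}{\sigma^2}=\frac{\kappa}{H(a_j)}-1\to\frac{\kappa}{h(\kappa)}-1.\qquad\square$$

## References

- D. Bakry and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- M. Banerjee, C. Durot and B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47.
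- D. Bean, P. J. Bickel, N. El Karoui and B. Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS* 110.
- P. C. Bellec and T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
- P. C. Bellec and T. Koriyama (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.
- Z. W. Birnbaum (1942). An inequality for Mill's ratio. *Ann. Math. Statist.* 13.
- E. Dobriban and Y. Sheng (2021). Distributed linear regression by averaging. *Ann. Statist.* 49.
- D. Donoho and A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166. arXiv:1310.7320.
- N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
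- S. Heilman (2015). Low correlation noise stability of symmetric sets. arXiv:1511.00382.
- N. Mücke, E. Reiss, J. Rungenhagen and M. Klein (2022). Data splitting improves statistical performance in overparameterized regimes. *AISTATS*. arXiv:2110.10956.
- J. Rosenblatt and B. Nadler (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5. arXiv:1407.2724.
- C. Shi, W. Lu and R. Song (2018). A massive data framework for M-estimators with cubic-rate. *J. Amer. Statist. Assoc.* 113.
- C. Thrampoulidis, E. Abbasi and B. Hassibi (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.
- Y. Zhang, J. C. Duchi and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.
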